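# Sensitivity of Maximum Likelihood Multiuser Decisions to Channel Estimation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-system analyses of multiuser detection with imperfect channel estimates count the bits that are wrong. This paper asks whether the receiver can make the same decisions as it would with perfect channel knowledge. We consider a large synchronous BPSK CDMA system with $K$ users, independent Gaussian equivalent spreading codes and Gaussian estimation errors, at any fixed load and positive noise level. The smallest achievable expected fraction of disagreements with the maximum likelihood decisions has exact order $\min\{1,\sqrt\lambda\}$, where $\lambda$ is the *sum* of the users' error variances. Thus errors of variance $1/K$, or a fixed error for a single user, change a positive expected fraction of all decisions. The individually optimal decisions are recovered, on average over the noise level, as soon as the *mean* error variance vanishes. With binary codes and errors only in the gains, variance of order $1/K$ again disturbs the plug-in detector. No replica assumption is used.

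## I. Introduction

Multiuser detection (MUD) has two classical notions of optimality [1]. The jointly optimal (JO), or maximum likelihood, detector finds the most probable vector of bits. The individually optimal (IO) detector finds the most probable value of each bit. For large code division multiple access (CDMA) systems with random spreading, both were analyzed by the replica method in [2] and [3].

In practice the detector works with estimated channels. Evans and Tse [4] quantified the resulting loss for linear receivers. Li and Poor [5] did so for optimal MUD by the replica method. They considered receivers that insert the estimates directly (prefix D) and receivers that compensate for the errors (prefix C). Their formulas describe *how many* bits are wrong. They leave aside *which* bits are wrong, and so they do not tell whether the receiver reproduces the decisions of the detector it is meant to implement.

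The corresponding question for spin glasses is known as disorder chaos. Chatterjee [6] proved chaos for the Sherrington–Kirkpatrick (SK) model without external field. Chen, Handschy and Lerman [7] proved it for ground states of mixed even $p$-spin models in any field, for perturbations of fixed size, using the Parisi formula. Replica calculations predict extensive rearrangements of the SK ground state under much smaller perturbations [8], and they predict symmetry breaking for the JO detector [2], [9]. Free energy formulas, including the recent one for orthogonally invariant couplings [10], determine an optimal value to within $o(K)$. The question here depends on differences of order one.

In this paper we answer the question at every fixed load and positive noise level. Let $\Delta_k^2$ be the error variance of user $k$.

- In the independent Gaussian model of [5], every receiver disagrees with the perfect-channel JO detector on an expected fraction of at least $c\min\{1,(\sum_k\Delta_k^2)^{1/2}\}$ of the bits. The D-JO detector attains this order (Theorem 2).
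- In the same model, the C-IO detector recovers the perfect-channel IO decisions when $K^{-1}\sum_k\Delta_k^2\to0$, on average over the noise level (Theorem 3).
- With binary codes and equal received powers, errors of variance $\lambda/K$ in the $K$ scalar gains change a positive expected fraction of the D-JO decisions, for every fixed $\lambda>0$ (Theorem 4).

The lower bounds rest on one property of the likelihood (Theorem 1). With probability bounded away from zero, the most likely vector has a rival that differs from it in a positive fraction of the bits and is less likely by only a constant factor. Our proof shows that, if there were no such rival, almost every single-bit change would cost at least a fixed amount. This is a rigorous form of the reaction term of [11]. We then exclude such a gap by adapting the argument that Huang and Sellke [12] used against stable algorithms in the SK model.

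Section II describes the model and Section III collects the tools. Section IV establishes the existence of rivals. Section V treats optimal MUD with imperfect estimates, Section VI treats binary codes, and Section VII concludes.

## II. Signal Model

### A. Received Signal

The received vector in one symbol period is
$$
r=Hb+n . \tag{1}
$$
Here $b$ is uniform on $\{\pm1\}^K$, the noise is $n\sim\mathcal N(0,\sigma^2I_N)$ with $\sigma>0$, and $H=(h_1,\dots,h_K)$ contains the normalized equivalent spreading codes. These three are independent. We let $K,N\to\infty$ with $K/N\to\beta\in(0,\infty)$.

The entries of $H$ are independent. They are either $\mathcal N(0,1/N)$ (*Gaussian codes*) or equiprobable $\pm1/\sqrt N$ (*binary codes*). Gaussian codes are the independent-entry model of multipath used for the analysis in [5].

For a matrix $A$ and $x\in\{\pm1\}^K$, put
$$
u_A(x)=r-Ax,\qquad M_A(x)=\tfrac12\|u_A(x)\|^2 .
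$$
Let $\hat x_A$ minimize $M_A$, with a fixed rule for ties. We omit the subscript when $A=H$, so $\hat x$ is the JO decision with perfect channel knowledge. The fraction of positions in which $x$ and $y$ differ is $d(x,y)$.

By changing the signs of columns, we take $b=\mathbf 1$ everywhere except in Section V.B. The positive constants $c,C$ depend on $\beta$ and $\sigma$ unless stated otherwise. We write "w.h.p." for "with probability tending to one", $O_P(1)$ for a tight sequence, and $o_P(1)$ for a sequence tending to zero in probability.

### B. Channel Estimation Error

For Gaussian codes, let $g_k\sim\mathcal N(0,I/N)$ be independent of each other and of everything else. Let $\Delta=(\Delta_1,\dots,\Delta_K)\in[0,\frac12]^K$, which may depend on $K$. We use the two types of estimate considered in [5], with variances that may differ between users.

- *Maximum likelihood estimates:* $\hat h_k=h_k+\Delta_kg_k$. The error is independent of the channel.
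- *Minimum mean square error (MMSE) estimates:* $\hat h_k=(1-\Delta_k^2)h_k+\Delta_k\sqrt{1-\Delta_k^2}\,g_k$. The error is independent of the estimate.

In both cases $\hat h_k-h_k\sim\mathcal N(0,\Delta_k^2I/N)$, and observing $\hat h_k$ is equivalent to observing $h_k+t_kg_k$ for some $t_k\ge\Delta_k$. The D-JO decision is $\hat x_{\hat H}$. The IO and C-IO decisions are the signs of $\mathbb E[b\mid r,H]$ and $\mathbb E[b\mid r,\hat H]$.

## III. Brief Review of the Tools

### A. Standard Inequalities

**(F1)** An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2\ell^2}$ [13].

**(F2)** Let $f$ be convex and Lipschitz, with subgradient $\nabla f$. Let $z$ have independent coordinates, all Gaussian with variances at most $v$, or all confined to intervals of length $\sqrt v$. Then $\operatorname{Var}f(z)\le v\,\mathbb E\|\nabla f(z)\|^2$ [13, Ch. 3].

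**(F3)** If two Gaussian vectors have equal means and $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$ [14, Sec. 2.2].

**(F4)** For both types of code, $\|H\|$ has bounded moments and is at most a constant $C_0$ w.h.p. For each $\kappa>0$ there is $d_0>0$ such that, w.h.p.,
$$
\big|\|H\xi\|^2-\|\xi\|^2\big|\le\kappa\|\xi\|^2
$$
for all $\xi$ with at most $d_0K$ nonzero entries [15].

### B. Two Lemmas

Let $\omega$ be the minimum of $\|H\xi\|^2/\|\xi\|^2$ over nonzero $\xi\in\{0,\pm1\}^K$.

**Lemma 1.**

(a) There is $c_0>0$ such that $\omega\ge c_0$ w.h.p. For Gaussian codes, $\mathbb E\,\omega^{-2}\le C$ for large $K$.

(b) For each $\delta\in(0,1]$ there is $c_\delta>0$ such that, w.h.p.,
$$
\sum_{k\in S}\big(h_k\cdot(r-Hv)\big)^2\ge c_\delta K
$$
for all $v\in\{0,\pm1\}^K$ and all $|S|\ge\delta K$. In particular, w.h.p. $\|r-Hv\|^2\ge cN$ for all such $v$.

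*Proof.* (a) For Gaussian codes, the chi-square bound and a union bound give $\mathbb P(\omega\le t)\le3^K(et)^{N/2}$. This proves both claims.

For binary codes, (F4) handles supports of size at most $d_0K$. For larger supports, the central limit theorem shows that $Z_i=\sqrt N(H\xi)_i/\|\xi\|$ satisfies $\mathbb Ee^{-Z_i^2/t}\le2\sqrt t$ for fixed $t$ and large $K$. Hence $\mathbb P(\|H\xi\|^2\le t\|\xi\|^2)\le(2e\sqrt t)^N$. A union bound with small $t$ finishes the proof.

(b) It suffices to take $\delta$ small and $|S|=\lceil\delta K\rceil$. On the event in (F4) with $\kappa=\frac12$, the vector $H_S^Tn$ is, given $H$, Gaussian with covariance at least $\sigma^2I/2$. It therefore lies in a given ball of radius $\sqrt{t|S|}$ with probability at most $(Ct)^{|S|/2}$. There are at most $6^K$ pairs $(S,v)$, so a small $t$ suffices. ∎

For fixed $H$, define
$$
V_n(x)=(H\mathbf 1+n)\cdot Hx-\tfrac12\|Hx\|^2=\tfrac12\|r\|^2-M(x),\qquad \Phi(n)=\max_xV_n(x).
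$$
The function $\Phi$ is convex and $\|H\|\sqrt K$-Lipschitz, with subgradient $H\hat x$. Define also
$$
\Gamma_\delta=\min\{M(x)-M(\hat x):\ d(x,\hat x)\ge\delta\}.
$$
We call the minimizer $x'$ the *rival*. Part (b) of the next lemma is a variant of the winner-gap bounds of [16].

**Lemma 2.**

(a) If $\zeta$ is an independent standard Gaussian vector, then $\mathbb E[\Phi(n+t\zeta)-\Phi(n)\mid H]\le C\|H\|t^2N$.

(b) Let $y$ be any random element of $\{\pm1\}^K$, and let $\mathcal E$ be an event with $\mathbb E[(M(y)-M(\hat x))1_{\mathcal E}]\le\lambda$. Suppose that the codes are Gaussian, or that $\mathcal E\subset\{\|H\|\le C_0,\ \omega\ge c_0\}$. Then $\mathbb E[d(y,\hat x)1_{\mathcal E}]\le C\sqrt\lambda$ for large $K$.

(c) There is $c_1>0$ such that $\Phi(n)-\Phi(0)\ge c_1N$ w.h.p., uniformly over matrices with $\|H\|\le C_0$ and $\min_k\|h_k\|^2\ge\frac12$.

*Proof.* (a) The vector $n+t\zeta$ has the law of $(1+t^2/\sigma^2)^{1/2}n$. Apply the Lipschitz bound.

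(b) We have
$$
\Phi(n+t\zeta)-\Phi(n)-t\zeta\cdot H\hat x\ \ge\ \big(t\zeta\cdot H(x'-\hat x)-\Gamma_\delta\big)_+ .
$$
Take $t^2=s^2/(\omega\delta K)$. The Gaussian term on the right then has standard deviation at least $2s$, so the right side has conditional mean at least $cs$ when $\Gamma_\delta\le s$. Part (a) gives
$$
\mathbb P(\Gamma_\delta\le s\mid H)\le C\|H\|s/(\omega\delta).
$$
By Lemma 1(a) and Markov's inequality, $\mathbb P(d(y,\hat x)\ge\delta,\ \mathcal E)\le\lambda/s+Cs/\delta$. Take $s=\sqrt{\lambda\delta}$ and integrate over $\delta$.

(c) Note that $\Phi(0)=V_0(\mathbf 1)$. Flipping those bits of $\mathbf 1$ for which $h_k\cdot n<-C_0^2$ gives
$$
\Phi(n)-\Phi(0)\ge n\cdot H\mathbf 1+2\sum_k(-h_k\cdot n-C_0^2)_+ .
$$
The right side has mean at least $cN$ and Lipschitz constant at most $C\sqrt N$. Apply (F1). ∎

## IV. Near Ties in the Likelihood

**Theorem 1.** For Gaussian or binary codes, and for every $\beta,\sigma>0$, there are $\delta>0$ and $L<\infty$ such that
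$$
\liminf_{K\to\infty}\mathbb P(\Gamma_\delta\le L)>0 .
$$

Suppose that this fails. Then along a subsequence there are $\delta_K\to0$ and $L_K\to\infty$ with $\mathbb P(\Gamma_{\delta_K}\le L_K)\to0$. Along this subsequence, every random vector $y$ satisfies
$$
M(y)-M(\hat x)=O_P(1)\quad\Longrightarrow\quad d(y,\hat x)<\delta_K\ \text{ w.h.p.} \tag{2}
$$
Subsections A and B derive a contradiction from (2).

### A. Stability Forces a Gap

Let $\ell_k\ge0$ be the increase in $M$ caused by flipping bit $k$ of $\hat x$ alone. Put $\gamma=c_1/\sigma^2$. We show that (2) implies
$$
\mathbb P(\ell_k<\gamma)\to0 . \tag{3}
$$
By symmetry it suffices to take $k=K$. Write $H=(H_-,h)$ and $m=H_-\mathbf 1$.

*Removing one user.* Let $\mathbb Q$ be the law under which user $K$ is silent, so that $r=m+n$ is independent of $h$. The detector still uses all $K$ columns. The log-likelihood ratio between the true law and $\mathbb Q$ is
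$$
h\cdot(r-m)/\sigma^2-\|h\|^2/2\sigma^2,
$$
which is tight under both laws. The two laws therefore have the same events of vanishing probability. In particular, (2) holds under $\mathbb Q$, and it is enough to prove (3) under $\mathbb Q$. We do so conditionally on the high-probability event that $H_-$ satisfies the conditions of Lemma 2(c).

Let $z(y)$ attain
$$
\Psi(y)=\max_{z\in\{\pm1\}^{K-1}}\{y\cdot H_-z-\tfrac12\|H_-z\|^2\},
$$
and put $w(y)=H_-z(y)$. Then $\Psi$ is convex with subgradient $w$, and $\|w\|\le C\sqrt N$. Put $y_\pm=r\mp h$ and $q=y_+-m$.

Given $(H_-,y_+)$, the coordinates of $h$ are independent. Their means are
$$
\mu_i=-\frac{q_i}{N\sigma^2+1}\quad\text{(Gaussian)},\qquad
\mu_i=-\frac1{\sqrt N}\tanh\frac{q_i}{\sigma^2\sqrt N}\quad\text{(binary)}.
$$
Their variances lie between $N^{-1}-C(1+q_i^2)N^{-2}$ and $N^{-1}$. In both cases,
$$
\|\mu+q/(N\sigma^2)\|=O_P(N^{-3/2}). \tag{4}
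$$
It follows that $w(y)\cdot h$ is bounded in $L^2$ for each $y\in\{r,y_+,y_-\}$. By convexity, the differences of $\Psi$ between these three points are also bounded in $L^2$.

For such $y$ and either sign,
$$
M(z(y),\pm1)=\tfrac12\|y_\pm\|^2-\Psi(y)-w(y)\cdot(y_\pm-y).
$$
These six values differ by $O_P(1)$, and the smallest is $M(\hat x)$. Hence (2) gives
$$
N^{-1}\mathbb E\|w(y)-w(y')\|^2\to0\qquad\text{for }y,y'\in\{r,y_+,y_-\}. \tag{5}
$$

*Two expansions of one difference.* Let $D=\Psi(y_-)-\Psi(y_+)$. First condition on $(H_-,r)$ and apply (F2) to $f(h)=\Psi(r+h)-w(r)\cdot h$. Since $f(h)-f(-h)=D-2w(r)\cdot h$, equation (5) shows that this difference tends to zero in $L^2$. Using (5) again,
$$
\mathbb ED^2=\frac4N\mathbb E\|w(y_+)\|^2+o(1). \tag{6}
$$

Next condition on $(H_-,y_+)$ and apply (F2) to $h\mapsto\Psi(y_++2h)-2w(y_+)\cdot h$. With $\varphi=\mathbb E[D\mid H_-,y_+]$, we get
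$$
D-\varphi-2w(y_+)\cdot(h-\mu)\to0\quad\text{in }L^2 .
$$
The terms $\varphi$ and $2w(y_+)\cdot(h-\mu)$ are orthogonal. The second moment of the latter is $\frac4N\mathbb E\|w(y_+)\|^2+o(1)$. Comparison with (6) shows that $\mathbb E\varphi^2\to0$.

*The gap.* By the last conclusion and (4),
$$
R_+:=M(z(y_+),-1)-M(z(y_-),-1)=D-2w(y_+)\cdot h=\frac{2\,w(y_+)\cdot q}{N\sigma^2}+o_P(1).
$$
Convexity gives
$$
w(y_+)\cdot q\ge\Psi(m+q)-\Psi(m)\ge\Psi(m+n)-\Psi(m)-O_P(\sqrt N).
$$
Lemma 2(c), applied to $H_-$, now shows that $R_+\ge\gamma$ w.h.p.

If $\hat x_K=1$, then $\hat x=(z(y_+),1)$, since the minimizer is unique w.h.p. Its optimality gives $\ell_K\ge R_+$. The case $\hat x_K=-1$ follows by replacing $h$ with $-h$. This proves (3).

### B. Stability and a Gap Are Incompatible

Keep $H$ fixed and let the noise move along the stationary reversible chain
$$
n_{j+1}=\rho n_j+\sqrt{1-\rho^2}\,\zeta_j,\qquad\rho=e^{-1/N},
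$$
where the $\zeta_j\sim\mathcal N(0,\sigma^2I)$ are independent. Let $x_j$ be the JO decision for noise $n_j$. By reversibility,
$$
\mathbb E[\Phi(n_0)-V_{n_0}(x_1)\mid H]=(1-\rho)\,\mathbb E[n_1\cdot Hx_1\mid H]\le C\|H\|.
$$
Thus (2) gives $d(x_0,x_1)<\delta_K$ w.h.p.

Call a noise vector $n$ *good* if it satisfies the following conditions.

1. At most $\varepsilon_KK$ of the costs $\ell_k$ are below $\gamma$.
2. $n\cdot H\hat x\ge c_1N$ and $\|n\|^2\le2\sigma^2N$.
3. $|\Phi(n)-\mathbb E[\Phi\mid H]|\le N^{2/3}$.

For a suitable $\varepsilon_K\to0$, the noise is good w.h.p. This follows from (3), from $n\cdot H\hat x\ge\Phi(n)-\Phi(0)$ and Lemma 2(c), and from (F1).

Call a step of the chain good if both of its ends are good and their decisions are within $\delta_K$. We can fix a sequence of matrices $H$ that satisfy (F4) with $\kappa=\min\{\gamma/8,1/2\}$ and for which the probability $p$ of a good step tends to one.

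*A long run of good steps is not exponentially rare.* Fix a small $t>0$ and put $J=2\lfloor tN/2\rfloor$. The operator
$$
\mathcal Tf(n)=\mathbb E[1_{\text{good step}}f(n_1)\mid n_0=n]
$$
is self-adjoint. Since $J$ is even, the spectral theorem and Jensen's inequality give
$$
\mathbb P(\text{the first $J$ steps are good})=\langle1,\mathcal T^J1\rangle\ge p^J=e^{-o(N)}. \tag{7}
$$
This is the positive correlation principle of [12].

*Such a run is exponentially rare.* Condition on a good $n_0$. Let $x$ differ from $x_0$ on a set $S$ with $|S|\le d_0K$. Expanding the square and using (F4),
$$
V_{n_0}(x_0)-V_{n_0}(x)\ge\sum_{k\in S}\ell_k-4\kappa|S|\ge\tfrac\gamma2|S|-\gamma\varepsilon_KK .
$$
Consequently,
$$
V_{n_j}(x)-V_{n_j}(x_0)\le-\tfrac\gamma4|S|+\gamma\varepsilon_KK+W_j, \tag{8}
$$
where
$$
W_j=\sum_k\big(2|h_k\cdot(n_j-n_0)|-\tfrac\gamma4\big)_+ .
$$

For $j\le J$, write $n_j-n_0=-(1-\rho^j)n_0+\zeta^{(j)}$. Here $1-\rho^j\le t$, and $\zeta^{(j)}$ is isotropic Gaussian with variance at most $2t\sigma^2$. Split the threshold $\gamma/4$ equally between the two terms.

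- Since $(2|a|-\gamma/8)_+\le Ca^2$, the first term contributes at most $Ct^2N$ to $W_j$.
- Since $(2|a|-\gamma/8)_+\le Ca^4$, the second contributes at most $Ct^2N$ in the mean. Its contribution is a $C\sqrt{tN}$-Lipschitz function of a standard Gaussian vector.

By (F1), outside an event of probability $2(J+1)e^{-ct^3N}$,
$$
\max_{j\le J}W_j\le Ct^2N,\qquad\zeta^{(J)}\cdot Hx_0\le t^2N. \tag{9}
$$

Suppose that (9) holds and all $J$ steps are good. If $d(x_j,x_0)\le d_0$, then (8) and the optimality of $x_j$ give $d(x_j,x_0)\le Ct^2+o(1)$. This is less than $d_0/2$ for small $t$. Each step moves the decision by at most $\delta_K$, so by induction $d(x_J,x_0)\le d_0/2$.

Now apply (8) to $x_J$ and use condition 2:
$$
\Phi(n_J)\le V_{n_J}(x_0)+Ct^2N+o(N)\le\Phi(n_0)-\tfrac12c_1tN+Ct^2N+o(N).
$$
For small $t$, this contradicts condition 3 at $n_0$ and $n_J$. The probability in (7) is therefore at most $2(J+1)e^{-ct^3N}$, which is impossible. Theorem 1 is proved. ∎

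### C. From Near Ties to Changed Decisions

From now on, $\delta$ and $L$ are those of Theorem 1. The next lemma holds along any subsequence of system sizes.

**Lemma 3.** Let $(H,r)$ be measurable with respect to a $\sigma$-field $\mathcal F$, and let $\epsilon$ be a standard Gaussian vector independent of $\mathcal F$. Let $y$ minimize
$$
a(x)+\psi(x)\cdot\epsilon+e(x),
$$
where $a$ and $\psi$ are $\mathcal F$-measurable and $\max_x|e(x)|\le C'$ w.h.p. for a constant $C'$. Let $\mathcal L\ni\hat x$ be an $\mathcal F$-measurable set. Assume the following.

(i) $y\in\mathcal L$ w.h.p., and the negative part of $\min_{x\in\mathcal L}\{a(x)+\psi(x)\cdot\epsilon\}$ is tight.

(ii) For every $\delta_K\to0$, we have $\max\{\|\psi(x)\|:x\in\mathcal L,\ d(x,\hat x)\le\delta_K\}=o_P(1)$.

(iii) On $\{\Gamma_\delta\le L\}$, the value $a(x')$ is tight, and $\|\psi(x')\|\ge c'>0$ outside an event of vanishing probability.

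Then $d(y,\hat x)$ does not tend to zero in probability.

*Proof.* Otherwise, choose $\delta_K\to0$ such that w.h.p. $y$ lies in $\mathcal L_K=\{x\in\mathcal L:d(x,\hat x)\le\delta_K\}$. Put $Y=\min_{\mathcal L_K}\{a+\psi\cdot\epsilon\}$. By (ii) and (F1), $Y-\mathbb E[Y\mid\mathcal F]=o_P(1)$.

By (i), (iii) and Theorem 1, for a large constant $T$ the $\mathcal F$-measurable event
$$
\{a(x')\le T,\quad \|\psi(x')\|\ge c',\quad \mathbb E[Y\mid\mathcal F]\ge-T\}
$$
has probability bounded away from zero. On this event, the conditional probability that $\psi(x')\cdot\epsilon\le-2T-2C'-2$ is also bounded away from zero. When both occur, $x'$ is strictly better than every point of $\mathcal L_K$, outside an event of vanishing probability. This is a contradiction. ∎

## V. Optimal MUD with Imperfect Estimates

The codes in this section are Gaussian, and the estimates are of either type in Section II.B.

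### A. Jointly Optimal MUD

**Theorem 2.** For every $\beta,\sigma>0$ there are $c,C>0$ such that, for all large $K$, all $\Delta\in[0,\frac12]^K$ and every receiver $x^\circ(r,\hat H)$,
$$
\mathbb E\,d(x^\circ,\hat x)\ge c\min\{1,\|\Delta\|\},\qquad
\mathbb E\,d(\hat x_{\hat H},\hat x)\le C\min\{1,\|\Delta\|\}.
$$
The lower bound holds even if the receiver is told $b$.

*Proof.* **Step 1: resampling the channel.** Given $r$ and $b=\mathbf 1$, the rows of $H$ are independent Gaussian vectors with covariance $\Sigma$, where
$$
\Sigma^{-1}=N\big(I+\mathbf 1\mathbf 1^T/(N\sigma^2)\big).
$$
Choose a constant $\eta_0\le1$ with $\Sigma\succeq\eta_0^2I/N$.

For $0\preceq\Theta\preceq\Sigma$, split $H=B+E_1$, where $B$ and $E_1$ are independent given $r$ and the rows of $E_1$ are $\mathcal N(0,\Theta)$. Let $H'=B+E_2$, where $E_2$ is an independent copy of $E_1$. Define
$$
f(\Theta)=\mathbb E\,d(\hat x_H,\hat x_{H'})=\frac1{2K}\sum_k\mathbb E\operatorname{Var}(\hat x_k\mid r,B).
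$$
The last expression shows that $f$ is nondecreasing in $\Theta$. For $\|\eta\|\le\eta_0$, write $f(\eta)$ for $f(\operatorname{diag}(\eta_k^2)/N)$.

Given $\hat H$ as well, the row covariance is
$$
\big(\Sigma^{-1}+N\operatorname{diag}(t_k^{-2})\big)^{-1}\succeq\operatorname{diag}(\eta_0^2\Delta_k^2)/(2N),
$$
with the obvious limiting meaning when $\Delta_k=0$. Apply the triangle inequality to $x^\circ$ and the decisions for two independent posterior samples of $H$. This gives
$$
\mathbb E\,d(x^\circ,\hat x)\ge\tfrac12f(\eta),\qquad\eta=\frac{\eta_0\Delta}{2\max\{1,\|\Delta\|\}}. \tag{10}
$$

**Step 2: reduction to errors of constant total size.** We use the rotation argument of Kindler and O'Donnell [17]. Let $0<\|\eta\|\le\eta_0$, $\Theta=\operatorname{diag}(\eta_k^2)/N$ and $m=\lfloor\eta_0/\|\eta\|\rfloor$. Write the eigenvalues of $\Sigma^{-1/2}\Theta\Sigma^{-1/2}$ as $1-\cos\phi_i$ with $\phi_i\in[0,\pi/2]$.

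On $[0,\pi/2]$ we have $4\phi^2/\pi^2\le1-\cos\phi\le\phi^2/2$. Since $m^2\Theta\preceq\Sigma$, it follows that
$$
m\phi_i\le\pi/2,\qquad 1-\cos m\phi_i\ge\tfrac12m^2(1-\cos\phi_i).
$$

Center and whiten the rows, and pass to this eigenbasis. In coordinate $i$, form $Z\cos j\phi_i+Z'\sin j\phi_i$ for $j=0,\dots,m$, where $Z$ and $Z'$ are independent standard Gaussians. Consecutive matrices in this sequence have the law of $(H,H')$. The triangle inequality and monotonicity give
$$
f(m\eta/\sqrt2)\le mf(\eta).
$$
Here $\|m\eta/\sqrt2\|\ge\eta_0/3$. In view of (10), the lower bound follows once $f(\eta)\ge c$ is shown uniformly over $\|\eta\|=\eta_0/3$ and large $K$.

**Step 3: errors of constant total size.** Take any sequence of such vectors $\eta$. Write $E_i=G_i\operatorname{diag}(\eta)$, where $G_i$ has independent $\mathcal N(0,1/N)$ entries. Then $\max_x\|E_ix\|\le\|G_i\|\|\eta\|$, which is bounded w.h.p.

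Given $(H,r)$, column $k$ of $E_1$ has mean $\eta_k^2(h_k-n/(N\sigma^2))$, and each row has covariance at most $\Theta$. For $x\in\{\hat x,x'\}$, symmetry between the users gives
$$
\mathbb E(h_k\cdot u(x))^2=K^{-1}\mathbb E\|H^Tu(x)\|^2\le C .
$$
Thus $u(x)\cdot E_1x$ is tight, and so are $M_B(x)-M(x)$ and $M_{H'}(x)-M(x)$. The difference $\min M_{H'}-\min M$ has a symmetric law and is at most $M_{H'}(\hat x)-M(\hat x)$. It is therefore tight as well.

Let $\Pi$ be the orthogonal projection onto the line through $u_B(\hat x)$, and let $\Pi^\perp=I-\Pi$. Let $\mathcal F$ be generated by $(r,B,E_1,\Pi G_2)$. We may write $\Pi^\perp G_2=\Pi^\perp\epsilon/\sqrt N$, where $\epsilon$ is a standard Gaussian matrix independent of $\mathcal F$. Then $M_{H'}(x)-M(\hat x)$ has the form in Lemma 3, with
$$
a(x)=M_B(x)-M(\hat x)-u_B(x)\cdot\Pi E_2x,
$$
$$
e(x)=\tfrac12\|E_2x\|^2,\qquad
\|\psi(x)\|=\|\eta\|\,\|\Pi^\perp u_B(x)\|/\sqrt N .
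$$
Take $\mathcal L=\{\pm1\}^K$. Condition (i) and the tightness in (iii) follow from the previous paragraph. Condition (ii) follows from $\|\Pi^\perp u_B(x)\|\le\|B\|\|x-\hat x\|$.

It remains to bound $\psi(x')$ from below. On $\{\Gamma_\delta\le L\}$, consider $u(\hat x)-u(x')$ and $u(\hat x)+u(x')$. By Lemma 1, both have norm at least $c\sqrt N$ w.h.p. Their inner product is $-2\Gamma_\delta$, which is bounded. The parallelogram spanned by $u(\hat x)$ and $u(x')$ therefore has area at least $cN$.

Replacing $u$ with $u_B$ changes each side of the parallelogram by a bounded vector. Also $\|u_B(\hat x)\|\le C\sqrt N$ w.h.p. Hence $\|\Pi^\perp u_B(x')\|\ge c\sqrt N$, which gives (iii). By Lemma 3, $f(\eta)$ cannot tend to zero along any subsequence. This proves the lower bound.

**Step 4: the upper bound.** Let $A$ be either $H$ or $\hat H$, with columns $a_k$, and let $A'$ be the other matrix. Put $u^*=u_A(\hat x_A)$.

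We first show that $\mathbb E|a_k\cdot u^*|\le C$. The vector $u^*$ is the optimal residual for the other $K-1$ columns at one of the two points $y=r\mp a_k$. Given those columns, $a_k$ and $y$ are jointly Gaussian. Moreover, $a_k$ equals $\alpha(y-\mathbb Ey)/N$, with $|\alpha|\le C$, plus an isotropic Gaussian vector of variance at most $2/N$ that is independent of $y$. The bound follows for each sign.

Next, Gaussian conditioning on $(r,A)$ shows that column $k$ of $A'-A$ has mean
$$
\alpha_ka_k+\alpha_k'\,(r-\mathbb E[r\mid A])/N,\qquad|\alpha_k|+|\alpha_k'|\le C\Delta_k^2 .
$$
Also $\mathbb E\max_x\|(A'-A)x\|^2\le C\|\Delta\|^2$. Expanding the square gives
$$
\mathbb E[M_{A'}(\hat x_A)-M_A(\hat x_A)]\le C\|\Delta\|^2 .
$$
Add this inequality for the two choices of $A$, and use $M_{\hat H}(\hat x_{\hat H})\le M_{\hat H}(\hat x)$. We obtain $\mathbb E[M(\hat x_{\hat H})-M(\hat x)]\le C\|\Delta\|^2$. Lemma 2(b) completes the proof. ∎

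Theorem 2 has the following consequences.

- With a common variance $\Delta_h^2$, the JO decisions can be reproduced up to a vanishing expected fraction if and only if $K\Delta_h^2\to0$. When $\Delta_h^2$ is inversely proportional to the training length, as in [5, Sec. VI], that length must grow faster than $K$.
- If one user has error variance $\Delta_1^2$ and all other channels are known exactly, the expected number of changed decisions has order $K\Delta_1$.
- For $\Delta_h^2=\lambda/K$ with $\lambda$ fixed, the effect is invisible in the bit error rate. After a common rescaling, $(b,r,\hat H)$ follows (1) with the amplitude and noise variance changed by $O(1/K)$. The relative entropy between the two laws is $O(1/K)$, so the two error rates differ by $o(1)$.

### B. Individually Optimal MUD

Let $d_{\rm IO}(\sigma^2)$ be the expected fraction of bits on which the C-IO and IO decisions differ.

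**Theorem 3.** If $\|\Delta\|^2/K\to0$, then $\int_Id_{\rm IO}(s)\,ds\to0$ for every compact interval $I\subset(0,\infty)$. If all but $o(\sqrt K)$ users satisfy a common bound $\Delta_k^2=o(K^{-1/2})$, then $d_{\rm IO}(\sigma^2)\to0$ for every $\sigma>0$.

*Proof.* Put $\bar b=\mathbb E[b\mid r,H]$ and $\tilde b=\mathbb E[b\mid r,\hat H]$.

*Soft outputs.* Let $j$ users have $\Delta_k>\vartheta$. Let $\mathrm{mmse}(s)$ be the MMSE per bit of system (1) with $K-j$ users, perfect channel knowledge and noise variance $s$.

We enlarge the observation $(r,H)$ by revealing the bits of these $j$ users. This gives the smaller system with noise variance $\sigma^2$. We degrade the observation $(r,\hat H)$ by discarding their estimates and adding noise to the other estimates, until each has correlation $\sqrt{1-\vartheta^2}$ with the true code. After rescaling, this gives the same system with noise variance
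$$
\nu=\frac{\sigma^2+((K-j)\vartheta^2+j)/N}{1-\vartheta^2}.
$$
The four observations form a chain of degradations. Orthogonality of conditional expectations gives
$$
K^{-1}\mathbb E\|\bar b-\tilde b\|^2\le j/K+\mathrm{mmse}(\nu)-\mathrm{mmse}(\sigma^2). \tag{11}
$$

For the first claim, take $\vartheta^2=\|\Delta\|/\sqrt K$. Then $j/K\to0$ and $\sup_I(\nu-\sigma^2)\to0$. Since $\mathrm{mmse}$ is nondecreasing with values in $[0,1]$, the integral of (11) over $I$ tends to zero.

For the second claim, we can arrange that $\nu-\sigma^2=o(N^{-1/2})$. The two noise laws then merge in total variation, and (11) tends to zero.

*Hard decisions.* It remains to show that $\bar b_k$ is rarely close to zero. Use the law $\mathbb Q$ of Section IV.A, now with uniform bits. Let $p$ be the density of $r$ given $H_-$, and put $\bar n(y)=-\sigma^2\nabla\log p(y)$. Then $\bar b_K=\tanh(\mathcal D/2)$, where
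$$
\mathcal D=\log\frac{p(r-h)}{p(r+h)},\qquad
\nabla_h\mathcal D=\frac{\bar n(r-h)+\bar n(r+h)}{\sigma^2}.
$$

Since $\bar n(r)=\mathbb E[n\mid H_-,r]$, we have $r\cdot\bar n(r)/N\to\sigma^2$ in $L^1$. The laws of $(H_-,r\pm h)$ and $(H_-,r)$ merge in total variation, and $\|\bar n(y)\|\le\|y\|+\|H_-\|\sqrt K$. Hence $r\cdot\nabla_h\mathcal D/N\to2$ in $L^1$.

Let $\chi$ clip its argument to $[-\varepsilon,\varepsilon]$. Gaussian integration by parts in $h$ gives
$$
2\,\mathbb Q(|\mathcal D|\le\varepsilon)=\mathbb E[\chi(\mathcal D)\,h\cdot r]+o(1)\le C\varepsilon+o(1).
$$
The likelihood ratio to the true law is tight, so
$$
\lim_{\varepsilon\to0}\limsup_{K\to\infty}\mathbb P(|\bar b_K|\le\varepsilon)=0 .
$$
Finally,
$$
d_{\rm IO}\le\mathbb P(|\bar b_K|\le\varepsilon)+\mathbb E\|\bar b-\tilde b\|^2/(K\varepsilon^2).
$$
Both claims follow, the first by bounded convergence. ∎

## VI. Binary Codes and Gain Errors

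The errors of Section V affect every chip independently. We now consider a flat channel with binary codes that are known exactly. All true gains equal one, and only these $K$ numbers are estimated:
$$
\hat h_k=(1+\Delta_g\epsilon_k)h_k,\qquad\Delta_g^2=\lambda/K,
$$
where the $\epsilon_k$ are independent standard Gaussians.

**Theorem 4.** For all fixed $\beta,\sigma,\lambda>0$,
$$
\liminf_{K\to\infty}\mathbb E\,d(\hat x_{\hat H},\hat x)>0 .
$$
For $\lambda\le1$, the corresponding upper limit is at most $C\sqrt\lambda$.

*Proof.* The constants below may depend on $\lambda$, and are uniform for $\lambda\le1$. Put $\Lambda_k(x)=x_kh_k\cdot u(x)$ and $y=\hat x_{\hat H}$. Up to a term that does not depend on $x$, the metric $M_{\hat H}$ has the form in Lemma 3, with
$$
a(x)=M(x)-M(\hat x),\qquad\psi(x)=\Delta_g\big(\Lambda(\hat x)-\Lambda(x)\big).
$$
The remainder satisfies $0\le e(x)\le\frac12\|H\|^2\Delta_g^2\|\epsilon\|^2\le C\lambda$ w.h.p.

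Optimality against single flips gives $\Lambda_k(\hat x)\ge-1$. W.h.p. all estimated gains lie in $[\frac12,2]$, and then it also gives $y_kh_k\cdot u_{\hat H}(y)\ge-2$. Moreover $\|u_{\hat H}(y)-u(y)\|\le C$ w.h.p. For a suitable constant $T$, the set
$$
\mathcal L=\{x:\min_k\Lambda_k(x)\ge-T\}
$$
therefore contains $\hat x$, and contains $y$ w.h.p.

Let $x,z\in\mathcal L$. If $x_k=z_k$, then $|\Lambda_k(x)-\Lambda_k(z)|=|h_k\cdot H(x-z)|$. If $x_k\ne z_k$, then $|\Lambda_k(x)+\Lambda_k(z)|=|h_k\cdot H(x-z)|$, and both terms are at least $-T$. In that case,
$$
|\Lambda_k(x)-\Lambda_k(z)|\le|h_k\cdot H(x-z)|+2T .
$$
On the event $\mathcal R=\{\|H\|\le C_0,\ \omega\ge c_0\}$, it follows that
$$
\|\psi(x)-\psi(z)\|\le C\Delta_g\|H(x-z)\| . \tag{12}
$$
This proves condition (ii) of Lemma 3.

By (12) and (F3), we may compare $\psi\cdot\epsilon$ with a perturbation of the noise. Lemma 2(a) then gives, for $\theta\in\{1,2\}$,
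$$
\mathbb E\Big[1_{\mathcal R}\max_{x\in\mathcal L}\{-a(x)-\theta\,\psi(x)\cdot\epsilon\}\Big]\le C\lambda . \tag{13}
$$
The maximum is nonnegative, so (13) proves condition (i).

Let $S$ be the set on which $x'$ and $\hat x$ differ, and let $v=(\hat x+x')/2$. By Lemma 1(b), w.h.p.,
$$
\|\psi(x')\|^2\ge4\Delta_g^2\sum_{k\in S}\big(h_k\cdot(r-Hv)\big)^2\ge4c_\delta\lambda .
$$
Since $a(x')=\Gamma_\delta$, condition (iii) holds. Lemma 3 gives the first claim.

For the second claim, the optimality of $y$ gives $a(y)+\psi(y)\cdot\epsilon\le C\lambda$ w.h.p. Hence, w.h.p.,
$$
a(y)\le2C\lambda+\max_{x\in\mathcal L}\{-a(x)-2\psi(x)\cdot\epsilon\}.
$$
Apply (13) and Lemma 2(b). ∎

## VII. Conclusions

We have determined how accurate channel estimates must be for optimal multiuser decisions to be reproduced. At every fixed load and positive noise level, the following hold.

- With Gaussian codes and errors, the JO decisions are governed by the sum of the error variances. Compensation cannot improve the order of the disagreement, and a single imperfectly known user affects a positive expected fraction of all decisions.
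- In the same model, a vanishing mean error variance is enough to recover the IO decisions, on average over the noise level.
- With binary codes and equal powers, errors of variance of order $1/K$ in the gains already change a positive expected fraction of the D-JO decisions.

The lower bounds concern expectations, and their constants are not explicit. These constants must be small when the JO error rate is small, because the disagreement between two detectors is at most the sum of their error rates. We have not treated equivalent codes formed by convolving binary chips with several channel taps.
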